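# When is a measurable selector a strategy? The case of controlled Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous-time Markov control models on $\mathbb R^d$ with finitely many actions, each of which is the generator of an arbitrary Lévy process. We determine the models in which every measurable selector defines a Markov process from almost every initial state. For stationary selectors, this happens if and only if all convex combinations of the functions $1+\psi_a$, where the $\psi_a$ are the characteristic exponents, are uniformly comparable in modulus. For time-dependent selectors, it happens if and only if $|\psi_a-\psi_b|\le K(1+\operatorname{Re}\psi_a)$ for some $K$ and all actions $a,b$. No symmetry, scaling or nondegeneracy is assumed. When the condition fails, some selector using two actions admits no process at all from a set of initial states of positive measure. When it holds and the Lévy processes have transition densities, there are no exceptional initial states. The proof rests on an occupation estimate of Krylov type, obtained by infimal convolution along the semigroups of the actions.

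*Keywords:* Markov control process, measurable selector, martingale problem, Lévy process, Krylov estimate.

## 1 Introduction

The subject of this paper is the last step of the dynamic programming method in continuous time. Once the optimality equation has been derived, one chooses at each state an action that nearly attains the supremum. A selection theorem makes this choice measurable. It does not show that the resulting feedback can be applied to the system.

The issue is visible in the unified treatment of discounted problems by Prieto-Rumeau and Hernández-Lerma [17]. They define a Markov strategy as a measurable selector whose martingale problem has a right-continuous Markov solution. In their Remark 2.1 they leave the existence of such solutions to assumptions on each particular model. In the proof of their Theorem 3.1, however, the output of a selection theorem is used as a strategy. Since nothing but measurability is known about this selector, we are led to ask: *in which control models is every measurable selector a strategy?*

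We answer this question, up to null sets of initial states, for translation invariant models on $\mathbb R^d$ with finitely many actions. Each action is then a Lévy generator. The answer is an inequality between the characteristic exponents, and it differs for stationary and for time-dependent selectors. In both cases, every selector is a strategy as soon as those using only two actions are.

Many sufficient conditions for solving a martingale problem with measurable coefficients are known. The model result is Krylov's theorem for nondegenerate diffusions [13], which follows from a bound on occupation measures. Kurenok [15] treats bounded drifts added to a Lévy noise with $\operatorname{Re}\psi(\xi)/|\xi|\to\infty$. Kühn [14] shows in general how occupation bounds lead to solutions. For controlled jump kernels, estimates were obtained by Guillen and Schwab [10] for a special class, and recently by Hao and Zhang [11]. The latter work, like [16], deals with kinetic equations. It allows even intensities, bounded above and below with respect to a nondegenerate symmetric stable measure, under a further condition on the small jumps. On the negative side, such estimates can fail for infinite families of comparable kernels [12], and for kernels of different orders [8]. The necessary and sufficient conditions for existence that we know of concern time changes of a single one-dimensional process [6, 18].

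Our results need no reference process. The actions may be degenerate and nonsymmetric, they need not have an order, and their Lévy measures may be mutually singular. We also prove a converse, which concerns the existence of the process and not merely the failure of an estimate. On the other hand, we use finiteness of the action set and translation invariance in an essential way, so our results do not contain those of [11, 16]. We make no claim about uniqueness in law.

Let us describe the method. The proofs in [11, 16] use energy inequalities for the forward equation. In our stationary case the real parts of the exponents need not control the imaginary parts, and we construct supersolutions instead. If the generators are close to each other, a supersolution comes from an optimal stopping problem and an $L^2$ bound. This step combines the ideas of Cordes [3] (see also [2]) with Garsia's proof of the maximal ergodic inequality [9]. The new step removes the closeness hypothesis. We contract the simplex of actions slightly towards each vertex, and we assemble supersolutions for the contracted models by infimal convolution along the semigroups of the vertices. The scheme was suggested by David's use of the rising sun lemma to pass from small to large Lipschitz constants for the Cauchy integral [4]. Our stationary condition is analogous to the wave cone condition of De Philippis and Rindler [5] for differential operators, although we do not use their theorem.

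Section 2 describes the model. Sections 3 and 4 state the results for stationary and for time-dependent selectors, and Section 5 gives examples. The proofs come afterwards. Section 6 contains the lemmas, Section 7 proves the main results, and Section 8 deals with the examples.

## 2 The control model

The state space is $\mathbb R^d$ and the action set is $A=\{1,\dots,k\}$, with $k\ge2$. To each $a\in A$ corresponds a Lévy process $Z^a$ starting at $0$, with
$$\mathbf E\,e^{i\xi\cdot Z^a_t}=e^{-t\psi_a(\xi)}.$$
Its generator $L^a$ acts on the space $\mathcal D$ of smooth functions that are bounded together with all their derivatives.

Let $\Delta$ be the simplex of probability vectors on $A$. We identify each action with a vertex of $\Delta$, and for $\theta\in\Delta$ we write $L^\theta=\sum_a\theta_aL^a$ and $\psi_\theta=\sum_a\theta_a\psi_a$. The Lebesgue measure of $B$ is $|B|$. The integral of $u$ with respect to a measure $\rho$ is $\rho(u)$.

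**Controlled processes.** A *controlled process* is an adapted càdlàg process $X$, on some filtered probability space, with a progressively measurable $\Delta$-valued process $\theta$ such that
$$u(X_t)-\int_0^t L^{\theta_r}u(X_r)\,dr\quad\text{is a martingale for every }u\in\mathcal D. \tag{1}$$
Its *occupation measure* is the probability measure
$$\rho(B)=\mathbf E\int_0^\infty e^{-t}\,1_B(X_t)\,dt .$$
For an open set $B$, let $J(x,B)$ be the supremum of $\rho(B)$ over the controlled processes with $X_0=x$. This is the optimal discounted reward for the reward rate $1_B$. A translate of a controlled process is a controlled process, so $J(\cdot,B)$ is lower semicontinuous.

Let $G_au(x)=\mathbf E\int_0^\infty e^{-t}u(x+Z^a_t)\,dt$. If the initial law is $\gamma$ and the action $a$ is used at all times, the occupation measure is $\gamma G_a$. We call $\gamma$ *regular* if $\gamma G_a$ is absolutely continuous for every $a$. Every absolutely continuous law is regular.

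**Selectors and strategies.** A *stationary selector* is a Borel function $f:\mathbb R^d\to\Delta$. It is *solvable at $x$* if there is a controlled process with $X_0=x$ and $\theta_t=f(X_t)$. It is *admissible at $x$* if this process can be chosen to be a Markov process, not necessarily time-homogeneous.

A *Markov selector* is a Borel function $\varphi:[0,\infty)\times\mathbb R^d\to\Delta$. Solvability and admissibility at $(s,x)$ are defined in the same way, for a process on $[s,\infty)$ with $X_s=x$ and $\theta_t=\varphi(t,X_t)$. A selector that is admissible at every $(s,x)$ is a strategy in the sense of [17], with $\mathcal D$ as the space of test functions.

**Remark 2.1** A cutoff argument shows that $\mathcal D$ may be replaced by $C_c^\infty(\mathbb R^d)$ in (1). Our positive results allow randomized selectors, so they cover generators that vary measurably in the convex hull of finitely many Lévy generators. Our negative results use nonrandomized selectors.

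## 3 Stationary selectors

**Assumption A.** There exists $c\in(0,1]$ such that
$$|1+\psi_\theta(\xi)|\ \ge\ c\,\max_{a\in A}|1+\psi_a(\xi)|\qquad\text{for all }\theta\in\Delta,\ \xi\in\mathbb R^d .$$

In words, no action is negligible with respect to another at high frequencies, and no mixture of actions cancels. Our main result shows that these are the only obstructions.

**Theorem 3.1** *(i) Suppose that Assumption A holds and that $\gamma$ is regular. Then every stationary selector is admissible at $\gamma$-almost every state.*

*(ii) Suppose that Assumption A fails. Then there are two actions $a,b$ with the following property. For every probability measure $\gamma$ and every $\varepsilon>0$, there is an open set $U$ such that the selector*
$$f=a\ \text{ on }U,\qquad f=b\ \text{ off }U$$
*is not solvable at any point of some Borel set of $\gamma$-measure at least $1-\varepsilon$.*

The null set in (i) may depend on the selector. Part (i) is derived from the next theorem, which says that a controller cannot concentrate the process on a small set if no constant action does so.

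**Theorem 3.2** *Suppose that Assumption A holds and that $\gamma$ is regular.*

*(i) The occupation measures of the controlled processes with initial law $\gamma$ are uniformly absolutely continuous. Moreover,*
$$\lim_{\eta\downarrow0}\ \sup\Big\{\int J(x,B)\,\gamma(dx):\ B\text{ open},\ |B|\le\eta\Big\}=0. \tag{2}$$

*(ii) Suppose also that $\gamma G_a(B)\le D|B|^\sigma$ for all $a$ and all Borel sets $B$, where $D,\sigma>0$. Then all these occupation measures satisfy*
$$\rho(B)\le D'|B|^\beta .$$
*Here $\beta>0$ depends only on $k,c,\sigma$, and $D'$ depends only on $k,c,\sigma,D$.*

**Corollary 3.3** *The following statements are equivalent.*

*(a) Assumption A holds.*

*(b) Every stationary selector is admissible at Lebesgue-almost every state.*

*(c) Every nonrandomized stationary selector using at most two actions is solvable at Lebesgue-almost every state.*

*(d) Property (2) holds for some probability measure $\gamma$.*

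*If the measures $\delta_0G_a$ are absolutely continuous, then these statements are also equivalent to the admissibility of every stationary selector at every state.*

## 4 Markov selectors

A controller who can consult a clock can follow a moving target, and a stronger condition is required.

**Assumption B.** There exists $K\ge0$ such that
$$|\psi_a(\xi)-\psi_b(\xi)|\le K\big(1+\operatorname{Re}\psi_a(\xi)\big)\qquad\text{for all }a,b\in A,\ \xi\in\mathbb R^d .$$

**Theorem 4.1** *(i) Suppose that Assumption B holds. Then every Markov selector is admissible at $(s,x)$ for every $s\ge0$ and Lebesgue-almost every $x$. If $Z^a_t$ has a density for all $a$ and $t>0$, then every Markov selector is admissible at every $(s,x)$.*

*(ii) Suppose that Assumption B fails. Then for every probability measure $\gamma$ on $\mathbb R^d$ and every $\varepsilon>0$, there is a nonrandomized Markov selector, using two actions, that is not solvable at $(0,x)$ for any $x$ in some Borel set of $\gamma$-measure at least $1-\varepsilon$.*

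Under a power lower bound on the exponents, we obtain an estimate of the classical form.

**Corollary 4.2** *Suppose that Assumption B holds, and that $\operatorname{Re}\psi_a(\xi)\ge c_0|\xi|^\sigma$ for all $a$ and all large $|\xi|$, where $c_0,\sigma>0$. Then there are finite constants $q$ and $C$ such that*
$$\mathbf E\int_0^\infty e^{-t}|h(t,X_t)|\,dt\le C\,\|h\|_{L^q([0,\infty)\times\mathbb R^d)}$$
*for every controlled process and every Borel function $h$.*

For symmetric processes the clock makes no difference.

**Corollary 4.3** *Suppose that $|\operatorname{Im}\psi_a|\le K'(1+\operatorname{Re}\psi_a)$ for some $K'$ and all $a$. Then Assumptions A and B are equivalent. They hold if and only if the functions $1+\operatorname{Re}\psi_a$ are comparable with each other.*

## 5 Examples

**Controlled diffusions.** Let $\psi_a(\xi)=-i\mu_a\cdot\xi+\frac12\xi\cdot Q_a\xi$, where the matrices $Q_a$ are positive semidefinite. In this case the classical sufficient condition turns out to be necessary.

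**Proposition 5.1** *In this model, Assumption B holds if and only if the matrices $Q_a$ have a common range, and this range contains all the differences $\mu_a-\mu_b$.*

**Drift against jumps.** Let $d=1$. Action 1 is motion to the right at unit speed, and action 2 is the Cauchy process. Thus $\psi_1(\xi)=-i\xi$ and $\psi_2(\xi)=|\xi|$. The first action has no noise, and neither action is a perturbation of the other.

**Proposition 5.2** *In this model, every stationary selector is admissible at every state. However, some nonrandomized Markov selector is not solvable at $(0,0)$. If the Cauchy process is replaced by a symmetric stable process of any index $\sigma\in(0,2]$ other than 1, then some nonrandomized stationary selector is not solvable at $0$.*

**An exceptional initial state.** Let $N^1,N^2,\dots$ be independent continuous-time simple symmetric random walks on $\mathbb Z$ with jump rate 1. Let $\psi$ be the exponent of $Z=\sum_n2^{-n^2}N^n$, and put $\psi_1=\psi$ and $\psi_2=2\psi$. The controller only chooses whether to run $Z$ at speed 1 or at speed 2.

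**Proposition 5.3** *In this model Assumption B holds, but some nonrandomized Markov selector is not solvable at $(0,0)$.*

Hence the words "almost every" cannot be removed from Theorem 4.1(i) without an additional hypothesis.

## 6 Preliminary results

We first work with bounded generators, for which no regularity questions arise. Fix $\lambda\ge1$. A *family* is a $k$-tuple $\Lambda=(\Lambda_1,\dots,\Lambda_k)$ of operators
$$\Lambda_a=\lambda(\Pi_a-I),$$
where $\Pi_a$ is convolution with a positive measure of mass $\lambda/(\lambda+1)$. These operators act pointwise on bounded Borel functions, they commute, and their convex combinations have the same form. We will use the following facts.

- If $u\le v$ and $u(x)=v(x)$, then $\Lambda_au(x)\le\Lambda_av(x)$.
- We have $\Lambda_a1\le-1/2$, and $\int\Lambda_au\le0$ for integrable $u\ge0$.
- For $q\ge0$, the operator $e^{q\Lambda_a}$ is positive and $e^{q\Lambda_a}1\le1$.

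Let $B$ be a Borel set of finite measure and let $w\ge0$ be a bounded Borel function. The *defect* and the *size* of $w$, relative to $\Lambda$ and $B$, are
$$g_w=\Big(1_B+\max_a\Lambda_aw\Big)^+,\qquad N(w)=|\{w>0\}|+\int g_w .$$
Thus $\Lambda_aw\le g_w-1_B$ for every $a$. If $g_w<1$ everywhere, then $B\subseteq\{w>0\}$, because $\Lambda_aw\ge0$ wherever $w=0$.

We say that $\Lambda$ has *property $T(\varepsilon,C)$* if, for every such $B$, there exists $w$ with $g_w\le\varepsilon$ and $N(w)\le C|B|$.

**Lemma 6.1** *Let $\Lambda_0=k^{-1}\sum_a\Lambda_a$, and suppose that*
$$\|(\Lambda_a-\Lambda_0)u\|_2\le\frac1{3\sqrt k}\,\|\Lambda_0u\|_2\qquad\text{for all }a\in A,\ u\in L^2. \tag{3}$$
*Then $\Lambda$ has property $T(1/2,\,2k+6)$.*

*Proof.* The map
$$w\mapsto\Big(\max_a\Pi_aw+\lambda^{-1}\big(1_B-\tfrac12\big)\Big)^+$$
is a contraction in the supremum norm. Let $w$ be its fixed point and $\Omega=\{w>0\}$. The iterates starting from $0$ are integrable, and one of them, say $w'$, is within $1/(4\lambda)$ of $w$. Hence
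$$\Omega\subseteq\Big\{\sum_a\Pi_aw'+\lambda^{-1}1_B>\frac1{4\lambda}\Big\}.$$
In particular, $|\Omega|<\infty$ and $w\in L^1\cap L^2$.

Put $H=\max_a\Lambda_aw$, $h=\Lambda_0w$ and $e=H-h\ge0$. The fixed point equation gives
$$H=\tfrac12-1_B\ \text{ on }\Omega,\qquad 0\le\Lambda_aw\le\tfrac12-1_B\ \text{ off }\Omega .$$
So $B\subseteq\Omega$ and $g_w\le1/2$. Also, $g_w\le kh$ off $\Omega$. By (3), $\|e\|_2\le\|h\|_2/3$.

Let $S=\frac12|\Omega|+\int_{\Omega^c}h$. Since $\int h\le0$, we have $\int_{\Omega^c}h\le\int_\Omega(e-H)$, and therefore
$$S\le|B|+|\Omega|^{1/2}\|e\|_2. \tag{4}$$
The function $h+e1_\Omega$ equals $\pm\frac12$ on $\Omega$ and lies in $[0,\frac12]$ off $\Omega$. Its squared $L^2$ norm is thus at most $S/2$. It follows that $\|h\|_2\le\sqrt{S/2}+\|h\|_2/3$, and so $\|e\|_2\le\frac12\sqrt{S/2}$.

Since $|\Omega|\le2S$, inequality (4) gives $S\le|B|+S/2$. Finally,
$$N(w)\le\tfrac32|\Omega|+k\int_{\Omega^c}h\le(k+3)S\le(2k+6)|B|.\qquad\square$$

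**Lemma 6.2** *Property $T(1/2,C)$ implies property $T(\varepsilon,C')$ for every $\varepsilon>0$, with $C'$ depending only on $C$ and $\varepsilon$.*

*Proof.* Put $B_0=B$. Given $B_j$, choose $w_j$ with defect $g_j\le1/2$ and size at most $C|B_j|$, relative to $B_j$. Let $B_{j+1}=\{g_j>\varepsilon/4\}$. Then
$$|B_{j+1}|\le\frac{4C}{\varepsilon}|B_j|,\qquad g_j\le\min\{g_j,\varepsilon/4\}+\tfrac121_{B_{j+1}} .$$
Choose $n$ with $2^{-n}\le\varepsilon/2$, and let $w=\sum_{j<n}2^{-j}w_j$. The indicator functions telescope, and we get
$$1_B+\Lambda_aw\le\sum_{j<n}2^{-j}\min\{g_j,\varepsilon/4\}+2^{-n}1_{B_n}\le\varepsilon .$$
Moreover, $N(w)\le C\sum_{j<n}|B_j|+|B_n|\le C'|B|$. $\square$

The next lemma is the central step. Given $\delta\in[0,1/2]$ and $b\in A$, define the *contracted family* $\Lambda^b$ by
$$\Lambda^b_a=(1-\delta)\Lambda_a+\delta\Lambda_b .$$
Note that $\Lambda^b_b=\Lambda_b$.

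**Lemma 6.3** *Let $0<\varepsilon<1/2$ satisfy $2k(2\varepsilon+\delta)\le1$. For each $b\in A$, let $w_b$ have defect $g_b\le\varepsilon$ and size $N(w_b)$ relative to $\Lambda^b$ and $B$. Define*
$$V_b(x)=\inf_{q\ge0}\Big\{e^{q\Lambda_b}w_b(x)+\frac q2\Big\},\qquad W=2\sum_bV_b. \tag{5}$$
*Then, relative to $\Lambda$ and $B$,*
$$g_W\le2k(2\varepsilon+\delta),\qquad N(W)\le4\sum_bN(w_b).$$

*Proof.* The expression in braces is smooth in $q$ and tends to infinity with $q$. Hence the infimum is attained, $V_b$ is Borel, and $0\le V_b\le w_b$.

Fix $x$ and $b$, let $q$ be a minimizer at $x$, and put $v=e^{q\Lambda_b}w_b$. We have $V_b\le v+q/2$, with equality at $x$. Therefore
$$\Lambda_aV_b(x)\le\Lambda_av(x)\qquad\text{for every }a. \tag{6}$$
Minimality in $q$ gives
$$\Lambda_bv(x)\ge-\tfrac12,\quad\text{with equality if }q>0. \tag{7}$$

Consider first the action $b$. If $q>0$, then $\Lambda_bv(x)=-1/2$. If $q=0$, then $v=w_b$ and $\Lambda_bv(x)\le\varepsilon-1_B(x)$. In that case (7) and $\varepsilon<1/2$ force $x\notin B$. In both cases, (6) yields
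$$\Lambda_bV_b\le\varepsilon-\tfrac121_B. \tag{8}$$

Now let $a\ne b$. Since the operators commute, $\Lambda^b_av=e^{q\Lambda_b}\Lambda^b_aw_b\le\varepsilon$. By (7), $(1-\delta)\Lambda_av(x)\le\varepsilon+\delta/2$. Hence
$$\Lambda_aV_b\le2\varepsilon+\delta. \tag{9}$$
For a fixed $a$, we add (8), with $b=a$, to the $k-1$ inequalities (9) with $b\ne a$. This gives $1_B+\Lambda_aW\le2k(2\varepsilon+\delta)$.

It remains to bound the size. The set $\Omega=\bigcup_b\{w_b>0\}$ contains $B$ and $\{W>0\}$. At a point $x\notin\Omega$ we have $V_b(x)=w_b(x)=0$, and all the numbers $\Lambda_aw_b(x)$ are nonnegative. So
$$\Lambda_aV_b(x)\le\Lambda_aw_b(x)\le2\Lambda^b_aw_b(x)\le2g_b(x).$$
Thus $g_W\le4\sum_bg_b$ off $\Omega$, while $g_W\le1$ on $\Omega$. The bound on $N(W)$ follows. $\square$

We apply these lemmas to the Yosida approximations of the operators $L^a-1$. From now on,
$$\Pi_au(x)=\lambda\,\mathbf E\int_0^\infty e^{-(\lambda+1)t}u(x+Z^a_t)\,dt,\qquad\Lambda_a=\lambda(\Pi_a-I). \tag{10}$$
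With $z_a=1+\psi_a$, the Fourier multiplier of $-\Lambda_a$ is $z_a^\lambda=\lambda z_a/(\lambda+z_a)$. The resolvent identities give
$$\int_0^\infty e^{q\Lambda_a}dq=G_a+\lambda^{-1}I,\qquad\|\Lambda_au-(L^a-1)u\|_\infty\le\lambda^{-1}\|(L^a-1)^2u\|_\infty\quad(u\in\mathcal D). \tag{11}$$

**Lemma 6.4** *Under Assumption A, the family (10) has property $T(\varepsilon,C)$ for every $\varepsilon>0$. The constant $C$ depends only on $k,c,\varepsilon$, and in particular not on $\lambda$.*

*Proof.* We first show that, with $c'=c^4/9$,
$$\Big|\sum_a\theta_az_a^\lambda\Big|\ge c'\max_a|z_a^\lambda|\qquad\text{for all }\theta\in\Delta. \tag{12}$$
Fix $\xi$ and put $M=\max_a|z_a|$. Since $\operatorname{Re}z_a>0$, we have $|z_a^\lambda|\le\min\{|z_a|,\lambda\}$ and $|z_a^\lambda-z_a|\le M^2/\lambda$.

If $M\le c\lambda/2$, the left-hand side of (12) is at least $cM-M^2/\lambda\ge cM/2$. If $M>c\lambda/2$, then Assumption A at the vertices gives $|z_a|\ge c^2\lambda/2$ for every $a$, and so
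$$\operatorname{Re}z_a^\lambda\ge\frac{\lambda|z_a|^2}{(\lambda+|z_a|)^2}\ge\frac{c^4\lambda}9 .$$
In both cases (12) holds.

Take $\delta=1/(8k)$, and contract the family $n$ times, towards any sequence of vertices. The result has the form $\big((1-\delta)^n\Lambda_a+R\big)_{a\in A}$, where $R$ does not depend on $a$. Its members are convex combinations of the original operators. The multiplier of each member differs from that of their average by at most $2(1-\delta)^n\max_a|z_a^\lambda|$.

Choose $n=n(k,c)$ such that $2(1-\delta)^n\le c'/(3\sqrt k)$. By (12) and Plancherel's theorem, all the $n$-fold contractions satisfy (3). By Lemma 6.1, they have property $T(1/2,2k+6)$.

We now argue backwards. Suppose that the $k$ contractions of some family have property $T(1/2,C_1)$. By Lemma 6.2, they have property $T(1/(16k),C_2)$. By Lemma 6.3, the family itself has property $T(1/2,4kC_2)$. After $n$ such steps we reach the family (10), and one more application of Lemma 6.2 ends the proof. $\square$

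We return to the original model. Fix a smooth probability density $\phi$ with compact support, and put $\phi_n(x)=n^d\phi(nx)$.

**Lemma 6.5** *Suppose that Assumption A holds and let $0<\varepsilon\le1$. There is a constant $C=C(k,c,\varepsilon)$ with the following property. For every Borel set $B$ of finite measure, there are Borel functions $0\le g\le\varepsilon$ and $0\le w\le2$, with $\int(g+w)\le C|B|$, such that*
$$\rho(1_B*\phi_n)\le\rho(g*\phi_n)+\frac{kt}2+\frac2t\sum_a\gamma G_a(w*\phi_n) \tag{13}$$
*for all $n$, all $t>0$ and every controlled process. Here $\gamma$ is the initial law of the process and $\rho$ is its occupation measure.*

*Proof.* For each $\lambda\geq 1$, Lemma 6.4 provides $w_\lambda$ with defect at most $\varepsilon/(4k)$ and size at most $C_1|B|$. Replacing $w_\lambda$ by $\min\{w_\lambda,2\}$ does not increase the defect, because $\Lambda_a2\le-1$. So we may assume that $w_\lambda\le2$.

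Apply Lemma 6.3 with $\delta=0$ and $w_b=w_\lambda$ for all $b$. We obtain $0\le W_\lambda\le4k$ whose defect $g_\lambda$ satisfies $g_\lambda\le\varepsilon$ and $\int g_\lambda\le4kC_1|B|$. Bound the infimum in (5) by the average over $q\in[0,t]$. By (11), this gives
$$W_\lambda\le\frac{kt}2+\frac2t\sum_a\Big(G_aw_\lambda+\frac2\lambda\Big). \tag{14}$$

The function $u=W_\lambda*\phi_n$ belongs to $\mathcal D$, with bounds on its derivatives that do not depend on $\lambda$. By (11),
$$(L^a-1)u\le(g_\lambda-1_B)*\phi_n+C_n/\lambda\qquad\text{for every }a .$$
By (1), $\gamma(u)=\mathbf E\int_0^\infty e^{-r}(1-L^{\theta_r})u(X_r)\,dr$. Hence
$$\rho(1_B*\phi_n)\le\rho(g_\lambda*\phi_n)+\gamma(W_\lambda*\phi_n)+C_n/\lambda. \tag{15}$$

Let $\lambda\to\infty$ along a sequence for which $g_\lambda\to g$ and $w_\lambda\to w$ weakly* in $L^\infty$. This sequence does not depend on $n$, on $t$ or on the process. The limits satisfy the stated bounds, and the convolutions with $\phi_n$ converge boundedly and pointwise. Inequality (13) now follows from (14) and (15). $\square$

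The passage from occupation bounds to solutions is standard; compare [13, 14]. We need it at a single initial state, so we include a proof. The argument for the Markov property follows Borkar's idea that extremal solutions are Markov [1].

**Lemma 6.6** *Let $f$ be a stationary selector and $x\in\mathbb R^d$. Suppose that there are continuous selectors $f_n$ and open sets $B_n$ such that $f=f_n$ off $B_n$ and $J(x,B_n)\to0$. Then $f$ is admissible at $x$.*

*Proof.* The laws of the controlled processes starting at $x$ form a relatively compact set of measures on the Skorohod space. Indeed, $L^\theta u$ is bounded uniformly in $\theta$ for each $u\in\mathcal D$. Also, $\max_a\|L^au_R\|_\infty\to0$ for the cutoffs $u_R=u_1((\cdot-x)/R)$ as $R\to\infty$, which gives compact containment. So [7, Theorems 3.9.1 and 3.9.4] apply. By lower semicontinuity, the bound $\rho(B)\le J(x,B)$, for open $B$, extends to the closure of this set.

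Each $f_n$ is solvable at $x$, because its generator has a bounded symbol that is continuous in the state; see [14, Theorem 2.2].

Let $P_n\to P$, where each $P_n$ is a solution starting at $x$, either for $f_n$ or for $f$. We claim that $P$ is a solution for $f$. Take $u\in\mathcal D$ and $s<t$. Let $H$ be a bounded continuous function of the states at finitely many times up to $s$. We choose all these times outside the countable set of fixed discontinuities of $P$. For a selector $h$, put
$$\Phi_h=H\Big(u(X_t)-u(X_s)-\int_s^tL^{h(X_r)}u(X_r)\,dr\Big).$$
Both $f$ and $f_n$ agree with $f_m$ off $B_m\cup B_n$. Hence
$$|\mathbf E_{P_n}\Phi_{f_m}|\le C\big(J(x,B_m)+J(x,B_n)\big),$$
where $C$ does not depend on $m,n$. The functional $\Phi_{f_m}$ is bounded and $P$-almost surely continuous. Letting $n\to\infty$, and then replacing $f_m$ by $f$, we get $|\mathbf E_P\Phi_f|\le2CJ(x,B_m)$. Letting $m\to\infty$ and using right-continuity proves the claim. Consequently, the set $\Gamma$ of laws of solutions for $f$ starting at $x$ is nonempty and compact.

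Choose continuous functions $|h_j|\le1$ on $[0,\infty)\times\mathbb R^d$ that separate finite measures. Let $P\in\Gamma$ maximize the continuous functional
$$\sum_j2^{-j}\Big(\mathbf E_P\int_0^\infty e^{-t}h_j(t,X_t)\,dt\Big)^2. \tag{16}$$
Fix $s$ and an event $F\in\sigma(X_r:r\le s)$. Define a law $P_F$ as follows. Up to time $s$, follow $P$. On $F$, continue with the conditional law of the future given $X_s$ alone. Off $F$, continue to follow $P$. Martingale increments after time $s$ have mean zero under both continuations, so $P_F\in\Gamma$.

At each time, the marginal of $P$ is the average of the marginals of $P_F$ and $P_{F^c}$. By maximality and the strict convexity of the square, the integrals in (16) are the same for $P_F$ as for $P$. So these laws have the same marginals at almost every time, and at every time by right-continuity. For $t>s$ and bounded $h$, this says that
$$\mathbf E_P[1_Fh(X_t)]=\mathbf E_P\big[1_F\,\mathbf E_P[h(X_t)\mid X_s]\big].$$
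This is the Markov property. $\square$

The last two lemmas prepare the negative results.

**Lemma 6.7** *If Assumption A fails, then there are actions $a,b$, a number $\kappa\ge0$ and a sequence $\xi_n$ such that*
$$|\psi_b(\xi_n)|\to\infty,\qquad\psi_a(\xi_n)/\psi_b(\xi_n)\to-\kappa. \tag{17}$$

*Proof.* There are $\theta^n$ and $\xi_n$ with $|1+\psi_{\theta^n}(\xi_n)|=o(M_n)$, where $M_n=\max_a|1+\psi_a(\xi_n)|$. The left-hand side is at least 1, so $M_n\to\infty$. Along a subsequence, $\theta^n\to\theta$ and $\psi_a(\xi_n)/M_n\to y_a$. The limits satisfy
$$\operatorname{Re}y_a\ge0,\qquad\max_a|y_a|=1,\qquad\sum_a\theta_ay_a=0 .$$
If some $y_a$ vanishes, take $b$ with $|y_b|=1$ and $\kappa=0$. Otherwise, the numbers $y_a$ with $\theta_a>0$ are nonzero and purely imaginary. Two of them must have opposite signs, and we take these. $\square$

**Lemma 6.8** *Suppose that (17) holds. For every probability measure $\rho$ and every $N\ge1$, there are $v_N\in\mathcal D$ and an open set $U_N$ such that*
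$$|v_N|\le2^{-N},\qquad L^av_N\ge-\kappa-1,\qquad L^bv_N\ge\tfrac12\ \text{ off }U_N,\qquad\rho(U_N)\le\sqrt2\,\big(2\sqrt2/\pi\big)^N .$$

*Proof.* The Lévy–Khintchine formula and the Cauchy–Schwarz inequality give, for any exponent $\psi$,
$$|\psi(\xi+\eta)-\psi(\xi)-\psi(\eta)|\le2\sqrt{\operatorname{Re}\psi(\xi)\operatorname{Re}\psi(\eta)} .$$
Hence (17) remains true if $\xi_n$ is replaced by $\xi_n+\eta$, for a fixed $\eta$. It also remains true for $-\xi_n+\eta$, since $\psi(-\xi)=\overline{\psi(\xi)}$.

We can therefore choose $\zeta_1,\dots,\zeta_N$ successively from the sequence $\xi_n$ so that every sum $\zeta_m=\sum_jm_j\zeta_j$, with $m\in\{-1,0,1\}^N$ and $m\ne0$, satisfies
$$|\psi_b(\zeta_m)|\ge4^N,\qquad|\psi_a(\zeta_m)/\psi_b(\zeta_m)+\kappa|\le4^{-N}.$$
For phases $\omega_1,\dots,\omega_N$, consider the Riesz product
$$R(x)=\prod_{j=1}^N\big(1+\cos(\zeta_j\cdot x+\omega_j)\big)=1+\sum_{m\ne0}r_me^{i\zeta_m\cdot x}.$$
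We have $R\ge0$ and $\sum_{m\neq0}|r_m|\le2^N$. The function
$$v_N(x)=\sum_{m\ne0}\frac{r_m}{\psi_b(\zeta_m)}\,e^{i\zeta_m\cdot x}$$
is real, and it satisfies
$$|v_N|\le2^{-N},\qquad L^bv_N=1-R,\qquad|L^av_N-\kappa(R-1)|\le2^{-N}.$$
So the first three assertions hold with $U_N=\{R>1/2\}$.

Finally, $\rho(U_N)\le\sqrt2\,\rho(\sqrt R)$. For each $x$, the average of $\sqrt{R(x)}$ over independent uniform phases is $(2\sqrt2/\pi)^N$. By Fubini's theorem, some choice of phases gives the last assertion. $\square$

## 7 Proof of results in Sections 3 and 4

**Proof of Theorem 3.2.**

*Proof of (i).* Let $B$ be open with finite measure, and take $g,w$ from Lemma 6.5. We have $\liminf_n1_B*\phi_n\ge1_B$ everywhere. Applying (13) to processes starting at $x$, we get
$$J(x,B)\le\varepsilon+\frac{kt}2+\frac2t\liminf_n\sum_aG_a(w*\phi_n)(x).$$
The functions $w*\phi_n$ converge to $w$ boundedly and almost everywhere. Since $\gamma$ is regular, Fatou's lemma yields
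$$\int J(x,B)\,\gamma(dx)\le\varepsilon+\frac{kt}2+\frac2t\sum_a\gamma G_a(w). \tag{18}$$
By (13), the right-hand side of (18) also bounds $\rho(B)$ for every controlled process with initial law $\gamma$.

Recall that $0\le w\le2$ and $\int w\le C|B|$. So, for fixed $\varepsilon$ and $t$, the last term in (18) tends to zero as $|B|\to0$. Letting then $\varepsilon,t\to0$ proves (2). Uniform absolute continuity follows in the same way, by the outer regularity of Lebesgue measure.

*Proof of (ii).* Since $\gamma G_a$ is a probability measure, we may assume that $\sigma\le1/2$. Fix a controlled process with initial law $\gamma$, and put
$$\omega(s)=\sup\{\rho(B):|B|\le s\}.$$
Let $|B|\le s\le1$ and use Lemma 6.5 with $\varepsilon=1/4$. By (i), $\rho$ is absolutely continuous, so we may let $n\to\infty$ in (13). Chebyshev's inequality gives
$$\rho(g)\le\int_0^{1/4}\omega(Cs/y)\,dy,\qquad\gamma G_a(w)\le D\int_0^2(Cs/y)^\sigma dy .$$
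Choose $\beta\in(0,\sigma/2]$ so small that $\int_0^{1/4}(C/y)^\beta dy\le1/2$, and take $t=s^{\sigma/2}$. We obtain
$$\omega(s)\le\int_0^{1/4}\omega(Cs/y)\,dy+D_1s^\beta, \tag{19}$$
where $D_1\ge1$ depends only on $k,c,\sigma,D$. Since $\omega\le1$, inequality (19) also holds for $s>1$.

Starting from $\omega\le1$, induction in (19) shows that $\omega(s)\le4^{-j}+2D_1s^\beta$ for all $j\ge0$ and $s>0$. The result follows with $D'=2D_1$. $\square$

**Proof of Theorem 3.1.**

*Proof of (i).* Let $f$ be a stationary selector. By Lusin's theorem, there are open sets $B_n$ with $|B_n|\le1/n$ such that the restriction of $f$ to $B_n^c$ is continuous. Tietze's theorem, followed by projection onto $\Delta$, extends this restriction to a continuous selector $f_n$.

By (2), there is a subsequence along which $J(x,B_n)\to0$ for $\gamma$-almost every $x$. Lemma 6.6 applies at each such $x$.

*Proof of (ii).* Take $a,b,\kappa$ from Lemma 6.7, and apply Lemma 6.8 with $\rho=\gamma G_a$. Since $2\sqrt2<\pi$, the open set $U=\bigcup_{N\ge N_0}U_N$ satisfies $\gamma G_a(U)\le\varepsilon$ when $N_0$ is large. Let $f=a$ on $U$ and $f=b$ off $U$. For every $N\ge N_0$,
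$$L^{f(y)}v_N(y)\ge\tfrac121_{U^c}(y)-(\kappa+1)1_U(y)\qquad\text{for all }y\in\mathbb R^d .$$

Suppose that $X$ is a solution for $f$ starting at $x$, and define
$$Y_t=\int_0^t\Big(\tfrac121_{U^c}-(\kappa+1)1_U\Big)(X_r)\,dr .$$
For $s<t$ and $F\in\mathcal F_s$, property (1) gives
$$\mathbf E[1_F(Y_t-Y_s)]\le\mathbf E\big[1_F\big(v_N(X_t)-v_N(X_s)\big)\big]\le2^{1-N}.$$
Letting $N\to\infty$, we see that $Y$ is a supermartingale. It is continuous and has finite variation, so its martingale part in the Doob–Meyer decomposition vanishes. Hence $Y$ is nonincreasing. This means that, almost surely, $X_r\in U$ for almost every $r$.

It follows that $X$ solves the martingale problem for $L^a$, and so it has the law of $x+Z^a$. Therefore $G_a1_U(x)=1$. We have shown that $f$ is not solvable at any point of the Borel set $\{G_a1_U<1\}$. The complement of this set has $\gamma$-measure at most $\gamma G_a(U)\le\varepsilon$. $\square$

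**Proof of Corollary 3.3.** Theorem 3.1, with a nondegenerate Gaussian $\gamma$, shows that (a), (b) and (c) are equivalent. Theorem 3.2 shows that (a) implies (d).

The proof of Theorem 3.1(i) uses only (2). So, under (d), every selector is admissible at $\gamma$-almost every state, and Theorem 3.1(ii) gives (a). For the last assertion, note that under its hypothesis every Dirac measure is regular. $\square$

**Proof of Theorem 4.1.** Consider the model on $\mathbb R^{1+d}$ whose actions are the Lévy processes $(t,Z^a_t)$. Its controlled processes starting at $(s,x)$ are exactly the processes $(s+t,X_t)$, where $X$ is a controlled process starting at $x$. This is the usual extension of Dynkin's formula to functions of time and space. A Markov selector, extended by a constant to negative times, is a stationary selector of the new model.

We claim that Assumption A for the new model is equivalent to Assumption B. Put
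$$z_\theta(\tau,\xi)=1-i\tau+\psi_\theta(\xi).$$
If Assumption B holds, then for all $b$ and $\theta$,
$$|z_b-z_\theta|\le\sum_a\theta_a|\psi_b-\psi_a|\le K\operatorname{Re}z_\theta .$$
Hence $|z_b|\le(1+K)|z_\theta|$, which is Assumption A.

Conversely, suppose that Assumption A holds for the new model. Given $a$ and $\xi$, take $\tau=\operatorname{Im}\psi_a(\xi)$. Then $|z_a|=1+\operatorname{Re}\psi_a$, and
$$|\psi_a-\psi_b|=|z_a-z_b|\le(1+c^{-1})(1+\operatorname{Re}\psi_a).$$
This proves the claim.

In the new model, the initial law $\delta_s\otimes\gamma$ is regular whenever $\gamma$ is absolutely continuous. It is regular for every $\gamma$ if all the variables $Z^a_t$, $t>0$, have densities. So (i) follows from Theorem 3.1(i). Statement (ii) follows from Theorem 3.1(ii), applied to $\delta_0\otimes\gamma$. $\square$

**Proof of Corollary 4.2.** By Fourier inversion, $Z^a_t$ has a density bounded by $D(1+t^{-d/\sigma})$. Work in the model on $\mathbb R^{1+d}$, with initial law $\delta_0\otimes\gamma$. For every $t>0$, the occupation measure of a set $B$ under a constant action is at most
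$$t+D(1+t^{-d/\sigma})|B| .$$
For $|B|\le1$, take $t=|B|^{\sigma/(\sigma+d)}$. This verifies the hypothesis of Theorem 3.2(ii), with constants that do not depend on $\gamma$.

Hence $\rho(B)\le D'|B|^\beta$ for all controlled processes. Integrating over the level sets of $|h|$ gives the result for any $q>1/\beta$. $\square$

**Proof of Corollary 4.3.** Assumption B implies Assumption A, as is seen by taking $\tau=0$ in the proof of Theorem 4.1.

Under the hypothesis of the corollary, $|1+\psi_a|$ is comparable with $1+\operatorname{Re}\psi_a$. So Assumption A, applied at the vertices, makes the functions $1+\operatorname{Re}\psi_a$ comparable with each other. This in turn implies Assumption B, because $|\psi_a-\psi_b|\le|1+\psi_a|+|1+\psi_b|$. $\square$

## 8 Proof of results in Section 5

**Proof of Proposition 5.1.** Suppose that Assumption B holds and that $Q_a\xi=0$. Then $\psi_a-\psi_b$ is bounded on the line through $\xi$. Hence $Q_b\xi=0$ and $(\mu_a-\mu_b)\cdot\xi=0$. This proves necessity.

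Conversely, let $\xi'$ be the orthogonal projection of $\xi$ onto the common range. Then $|\psi_a-\psi_b|\le C(1+|\xi'|^2)$, while $\operatorname{Re}\psi_a\ge c_0|\xi'|^2$ for some $c_0>0$. $\square$

**Proof of Proposition 5.2.** We have
$$|1+\psi_\theta(\xi)|=\big|1+\theta_2|\xi|-i\theta_1\xi\big|\ge(1+|\xi|)/\sqrt2 ,$$
so Assumption A holds. The measure $\delta_0G_1$ is the exponential law, and $\delta_0G_2$ is also absolutely continuous. The first assertion now follows from Corollary 3.3.

Assumption B fails, because $\operatorname{Re}\psi_1=0$ and $\psi_1-\psi_2$ is unbounded. If $\psi_2(\xi)=|\xi|^\sigma$ with $\sigma\ne1$, then Assumption A fails at one of the vertices. The other two assertions follow from Theorems 4.1(ii) and 3.1(ii), with $\gamma=\delta_0$. $\square$

**Proof of Proposition 5.3.** Since $\psi$ is real and nonnegative, Assumption B holds with $K=1$.

We first show that the position of $Z$ reveals the elapsed time. Let $D_n(x)$ be the integer nearest to $2^{n^2}x$, reduced modulo $2^{2n-1}$ to its residue of least absolute value. Ties are broken by any fixed rule. We have
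$$2^{n^2}Z_t=\sum_{j<n}2^{n^2-j^2}N^j_t+N^n_t+\sum_{j>n}2^{n^2-j^2}N^j_t .$$
The first sum is a multiple of $2^{2n-1}$. For fixed $t$, the Borel–Cantelli lemma gives $|N^j_t|\le j$ for all large $j$, almost surely. So the last sum is smaller than $1/2$ in modulus for large $n$, and $D_n(Z_t)=N^n_t$ for large $n$.

Define the Borel function
$$T(x)=\limsup_m\frac1m\sum_{n\le m}D_n(x)^2 .$$
By the law of large numbers, $T(Z_t)=t$ almost surely, for each $t$.

Let $\varphi(t,x)=2$ if $T(x)\le3t/2$, and $\varphi(t,x)=1$ otherwise. Suppose that $X$ is a solution for $\varphi$ starting at $(0,0)$, and put $S_t=\int_0^t\varphi(r,X_r)\,dr$. By optional sampling, $X\circ S^{-1}$ solves the martingale problem for $L^1$, so it has the law of $Z$. Since $S$ is bi-Lipschitz, Fubini's theorem shows that, almost surely, $T(X_t)=S_t$ for almost every $t$.

The function $y_t=S_t-3t/2$ therefore satisfies, almost everywhere,
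$$y'=\tfrac12\ \text{ on }\{y\le0\},\qquad y'=-\tfrac12\ \text{ on }\{y>0\}.$$
Hence $y^2$ is nonincreasing. Since $y_0=0$, we get $y\equiv0$, which contradicts $|y'|=1/2$. $\square$

## References

[1] Borkar V. S., *On extremal solutions to stochastic control problems*, Appl. Math. Optim. **24** (1991), 317–330.

[2] Brezis H.; Evans L. C., *A variational inequality approach to the Bellman–Dirichlet equation for two elliptic operators*, Arch. Rational Mech. Anal. **71** (1979), 1–13.

[3] Cordes H. O., *Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen*, Math. Ann. **131** (1956), 278–312.

[4] David G., *Opérateurs intégraux singuliers sur certaines courbes du plan complexe*, Ann. Sci. École Norm. Sup. **17** (1984), 157–189.

[5] De Philippis G.; Rindler F., *On the structure of $\mathcal A$-free measures and applications*, Ann. of Math. **184** (2016), 1017–1039.

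[6] Engelbert H. J.; Schmidt W., *On solutions of one-dimensional stochastic differential equations without drift*, Z. Wahrsch. Verw. Gebiete **68** (1985), 287–314.

[7] Ethier S. N.; Kurtz T. G., Markov Processes: Characterization and Convergence, Wiley, New York, 1986.

[8] Foondun M., *On the Aleksandrov–Bakelman–Pucci estimate for non-local operators*, arXiv:2612.49074.

[9] Garsia A. M., *A simple proof of E. Hopf's maximal ergodic theorem*, J. Math. Mech. **14** (1965), 381–382.

[10] Guillen N.; Schwab R. W., *Aleksandrov–Bakelman–Pucci type estimates for integro-differential equations*, Arch. Rational Mech. Anal. **206** (2012), 111–157.

[11] Hao Z.; Zhang X., *Krylov estimates for kinetic pure-jump Itô processes*, arXiv:2612.43369.

[12] Jiang Y.; Xu L., *A counterexample to integral Aleksandrov–Bakelman–Pucci estimates for a nonlocal operator*, arXiv:2610.16162.

[13] Krylov N. V., Controlled Diffusion Processes, Springer, New York, 1980.

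[14] Kühn F., *Existence of (Markovian) solutions to martingale problems associated with Lévy-type operators*, arXiv:1803.05646.

[15] Kurenok V. P., *Stochastic equations with time-dependent drift driven by Lévy processes*, J. Theoret. Probab. **20** (2007), 859–869.

[16] Loher A.; Mooney C.; Mouhot C.; Niebel L.; Silvestre L.; Zhu Y., *An Aleksandrov estimate for kinetic equations with rough coefficients*, arXiv:2610.13921.

[17] Prieto-Rumeau T.; Hernández-Lerma O., *A unified approach to continuous-time discounted Markov control processes*, Morfismos **10** (2006), 1–40.

[18] Zanzotto P. A., *On stochastic differential equations driven by a Cauchy process and other stable Lévy motions*, Ann. Probab. **30** (2002), 802–825.
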